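\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{define}{Definition}

\begin{document}

\title{A Short Proof of the Response Time Bound Behind Semi-Federated Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-federated scheduling of parallel real-time tasks rests on a bound of
Jiang, Guan, Long and Yi. A DAG job with total workload $C$ and longest
path length $L$, running alone on processors with total speed $S_m$ and
uniformity $\lambda$, finishes within $(C+\lambda L)/S_m$ under every
work-conserving schedule that keeps the fastest processors busy. The
original proof extracts a critical chain from the schedule, divides time
into one class per processor, and combines workload estimates over these
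classes. In this paper we give a proof that needs none of these steps:
the idle capacity accumulated when a vertex finishes obeys, up to the
factor $\lambda$, the recurrence for the longest path ending at that
vertex. The proof takes three short paragraphs and covers vertices that
execute for less than their worst-case execution times. It also applies
directly to the container tasks of semi-federated scheduling, provided
that they start empty and meet their deadlines.
\end{abstract}

\section{Introduction}

A real-time task whose workload exceeds its deadline has to run on several
cores at once. Such a task is commonly described by a Directed Acyclic
Graph (DAG). \emph{Federated scheduling} \cite{li} reserves a whole number
of processors for it. \emph{Semi-federated scheduling}, introduced by
Jiang, Guan, Long and Yi \cite{jiang}, saves capacity by letting the task
also use fractions of shared processors.

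A fraction of a processor behaves like a slower processor, so the main
theorem of \cite{jiang} concerns one DAG job running alone on a
\emph{uniform} multiprocessor, whose processors may differ in speed. If
the schedule is work-conserving and keeps the fastest processors busy,
the response time satisfies
\[
R\le\frac{C+\lambda L}{S_m}.
\]
Here $C$ is the total workload, $L$ is the length of the longest path,
$S_m$ is the total speed, and $\lambda$ is the uniformity of the platform
\cite{funk}. The guarantees of both algorithms in \cite{jiang} are derived
from this inequality.

However, its proof examines the whole schedule at once. It builds a chain
backwards from the last vertex to finish, sorts all time instants into $m$
classes by the slowest busy processor, and estimates the progress of the
chain in each class.

In this work, we replace that analysis by an observation about a single,
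arbitrary vertex: \emph{while a vertex is eligible, idle capacity
accumulates at most $\lambda$ times as fast as that vertex is executed}.
The paper proceeds in three steps.

First, we prove the bound from this observation by one induction over the
DAG (Section~\ref{s:single}). No result on scheduling is assumed.

Second, we apply the same induction to the runtime dispatcher of
\cite{jiang}, assuming that its container tasks start empty and meet their
deadlines (Section~\ref{s:dispatch}). This needs no simulation of the
containers by a uniform multiprocessor.

Finally, under the same assumptions, we recover the per-task guarantees of
the two semi-federated algorithms (Section~\ref{s:semi}).

The bounds are those of \cite{jiang}, and the ideas of counting idle
capacity and of comparing it with the progress of one job go back to
Graham \cite{graham} and to Funk, Goossens and Baruah \cite{funk}. Our
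contribution is the shorter argument. Section~\ref{s:related} compares it
with the other proofs known to us.

\section{Preliminary}

\subsection{Task Model}

A task is a finite DAG with a relative deadline $D$ and a period $T\ge D$.
Vertex $v$ is a sequential piece of code. Its workload in any job is at
most its worst-case execution time (WCET) $c(v)\ge0$, measured at unit
speed. We write $u\to v$ if $u$ is a predecessor of $v$. Throughout, a
maximum over the empty set is $0$.

The length of the longest path ending at $v$ is given by
\begin{equation}\label{e:ell}
\ell(v)=c(v)+\max_{u\to v}\ell(u),
\end{equation}
and we put $C=\sum_v c(v)$ and $L=\max_v\ell(v)$.

\subsection{Response Time}

We analyze one job, released at time $0$. Let $f(v)$ be the time at which
$v$ finishes, and let
\[
e(v)=\max_{u\to v}f(u).
\]
Vertex $v$ is \emph{eligible} during $[e(v),f(v))$. At each instant of this
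interval it either runs on one processor or waits. The \emph{response
time} of the job is $R=\max_v f(v)$.

\section{One DAG on Uniform Processors}\label{s:single}

\subsection{Platform}

The job has exclusive use of $m$ processors with speeds
$\delta_1\ge\dots\ge\delta_m>0$. A vertex running at speed $\delta_x$
completes $\delta_x$ units of workload per unit of time.

\begin{define}[Uniformity \cite{funk}]\label{d:lambda}
Let $S_x=\delta_1+\dots+\delta_x$. The \emph{uniformity} of the platform is
\[
\lambda=\max_{1\le x\le m}\frac{S_m-S_x}{\delta_x}.
\]
\end{define}

\subsection{Work-Conserving Schedules}

Preemption and migration are allowed, finitely often in any bounded
interval. As in \cite{funk,jiang}, a schedule is \emph{work-conserving} if
it obeys two rules at all times:
\begin{itemize}
\item[] \textbf{(W1)} If an eligible vertex waits, all processors are busy.
\item[] \textbf{(W2)} If a processor is busy, so is every strictly faster
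one.
\end{itemize}
An unfinished job always has an eligible vertex, so (W1) keeps some
processor busy and $R$ is finite.

\subsection{The Bound and Its Proof}

\begin{theorem}[{\cite[Theorem 1]{jiang}}]\label{t:main}
In every work-conserving schedule of a DAG job running alone on processors
with speeds $\delta_1\ge\dots\ge\delta_m>0$,
\[
R\le\frac{C+\lambda L}{S_m}.
\]
\end{theorem}

\begin{proof}
Let $I(t)$ be the \emph{idle capacity} up to time $t$: the sum, over all
processors, of speed times idle time in $[0,t)$. All other capacity is
spent on the job, so
\begin{equation}\label{e:balance}
S_mR\le C+I(R).
\end{equation}

Take any vertex $v$ and any instant at which it is eligible. If $v$ waits,
$I$ does not grow, by (W1). If $v$ runs at speed $\delta_x$, where $x$ is
the first index with this speed, then its own processor and, by (W2), the
$x-1$ faster ones are busy. So $I$ grows at rate at most
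$S_m-S_x\le\lambda\delta_x$. Either way, $I$ grows at most $\lambda$ times
as fast as $v$ is executed, and therefore by at most $\lambda c(v)$ from
$e(v)$ to $f(v)$. That is,
\begin{equation}\label{e:rec}
I(f(v))\le\lambda c(v)+\max_{u\to v}I(f(u)).
\end{equation}

By (\ref{e:ell}), $\lambda\ell$ satisfies this recurrence with equality.
Induction in topological order thus gives $I(f(v))\le\lambda\ell(v)$ for
every $v$. Hence $I(R)\le\lambda L$, and (\ref{e:balance}) proves the
theorem.
\end{proof}

For example, take speeds $\{1,\frac12\}$, so that $\lambda=\frac12$, and
the DAG formed by $v_1\to v_2\to v_4$ and $v_1\to v_3\to v_4$, with the
WCETs in Table~\ref{tab:example}. Run $v_3$ on the slow processor during
$[2,4)$, and run all other workload on the fast one. The last two rows of
the table are the two sides of the inequality proved by induction.

\begin{table}[t]
\centering
\caption{Idle capacity and path length in the example.}
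\label{tab:example}
\begin{tabular}{c|cccc}
 & $v_1$ & $v_2$ & $v_3$ & $v_4$\\ \hline
$c(v)$ & 2 & 2 & 3 & 1\\
$f(v)$ & 2 & 4 & 6 & 7\\ \hline
$I(f(v))$ & 1 & 1 & 2 & 2.5\\
$\lambda\ell(v)$ & 1 & 2 & 2.5 & 3
\end{tabular}
\end{table}

The proof only uses that $v$ executes \emph{at most} $c(v)$, so early
completion needs no separate treatment. On $m$ unit-speed processors,
$\lambda=m-1$ and the theorem is Graham's bound $R\le L+(C-L)/m$.
Appendix-A treats schedules that obey only (W1), and Appendix-B shows that
$\lambda$ cannot be lowered on any platform.

\section{One DAG on Container Tasks}\label{s:dispatch}

In \cite{jiang}, a processor of speed $\delta_p$ is imitated by a
\emph{container task} $\varphi_p$ with \emph{load bound} $\delta_p$. The
containers are sequential tasks, which are in turn scheduled on the
physical processors. We define $S_x$ and $\lambda$ from the load bounds
$\delta_1\ge\dots\ge\delta_m>0$, and call a container \emph{faster} if its
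load bound is larger.

Algorithm~\ref{a:dispatch} restates the dispatcher of \cite{jiang}. It is
invoked repeatedly as long as a container is empty and an eligible vertex,
or an eligible remainder of one, awaits dispatching. Each invocation puts
one \emph{piece} of a vertex into a container. A piece dispatched at time
$t$ with deadline $d$ occupies its container during the \emph{window}
$[t,d)$, even if it finishes earlier. Containers with deadline $t$ are
emptied before anything is dispatched at $t$.

\begin{algorithm}[t]
\caption{The dispatcher of \cite{jiang}, at time $t$.}
\label{a:dispatch}
\begin{algorithmic}[1]
\STATE Choose an eligible, undispatched vertex or remainder, and let $c$
be its WCET.
\STATE Choose a fastest empty container $\varphi_p$.
\STATE Let $d'$ be the earliest deadline of the strictly faster
containers, or $\infty$ if there are none.
\STATE Give $\varphi_p$ a piece with deadline $d=\min\{d',t+c/\delta_p\}$
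and \emph{budget} $b=\delta_p(d-t)$.
\IF{$d=d'$}
\STATE The piece is \emph{split}: a remainder with WCET $c-b$ becomes
eligible when the piece finishes.
\ENDIF
\end{algorithmic}
\end{algorithm}

The budgets of the pieces of $v$ add up to at most $c(v)$. The dispatcher
also obeys both work-conserving rules, with ``occupied'' in place of
``busy''. Rule (W1) is the condition for invoking it. Rule (W2) holds
because the containers strictly faster than $\varphi_p$ are occupied at
time $t$ and remain so until $d'\ge d$.

We first check that the dispatching terminates.

\begin{lemma}\label{l:split}
Suppose the DAG has $N$ vertices and $k$ containers have load bound less
than $\delta_1$. Then a job dispatched to initially empty containers has
at most $kN$ split pieces.
\end{lemma}

\begin{proof}
A split piece shares its deadline with a piece in a strictly faster
container and hence, by repetition, with an unsplit piece. There are at
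most $N$ unsplit pieces, one per vertex. The split pieces of one container
have disjoint nonempty windows, and so have distinct deadlines. Thus each
container holds at most $N$ split pieces, and those with load bound
$\delta_1$ hold none.
\end{proof}

If all pieces meet their deadlines, the job therefore finishes. Otherwise,
after the last deadline, something eligible would be waiting while all
containers are empty.

\begin{theorem}[{cf.\ \cite[Theorem 2]{jiang}}]\label{t:container}
Let Algorithm~\ref{a:dispatch} dispatch a DAG job to initially empty
containers with load bounds $\delta_1\ge\dots\ge\delta_m>0$, and suppose
that every piece finishes by its deadline. Then by time
$(C+\lambda L)/S_m$ the job has finished and all containers are empty.
\end{theorem}

\begin{proof}
In this proof, let $f(v)$ be the latest deadline of a piece of $v$. Put
$e(v)=\max_{u\to v}f(u)$ and $R=\max_v f(v)$ as before, and let $I$ count
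the capacity of empty containers. By time $R$ the job has finished and all
containers are empty. The occupied capacity is the sum of all budgets, so
(\ref{e:balance}) holds.

At an instant of $[e(v),f(v))$ outside the windows of $v$, the
predecessors and earlier pieces of $v$ have finished, and another piece of
$v$ is still to be dispatched. By (W1), $I$ does not grow. During a window
with budget $b$, (W2) shows as before that $I$ grows by at most
$\lambda b$. Summing over the pieces of $v$ gives (\ref{e:rec}), which is
immediate if $f(v)\le e(v)$. The induction in the proof of
Theorem~\ref{t:main} now applies unchanged.
\end{proof}

The proof allows a piece that finishes early to enable its successors
either at once or only at its deadline.

\section{Application to Semi-Federated Scheduling}\label{s:semi}

Consider a task with $L<D<C$, and put
\[
\gamma=\frac{C-L}{D-L}>1,\qquad \epsilon=\gamma-\lfloor\gamma\rfloor.
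\]
The algorithms of \cite{jiang} give it $\lfloor\gamma\rfloor$ dedicated
processors, which are containers with load bound $1$. Algorithm
\textsf{SF[x+2]} adds two containers whose load bounds satisfy
\begin{equation}\label{e:alloc}
\delta'+\delta''=\epsilon,\qquad \delta'\ge\delta''\ge0,\qquad
\delta'\ge\epsilon/\gamma.
\end{equation}
Containers with load bound $0$ are omitted, and \textsf{SF[x+1]} is the
case $\delta''=0$. The following corollary recovers Lemmas 2 and 3 and
Theorems 3 and 4 of \cite{jiang}. The calculation of $\lambda$ is theirs.

\begin{corollary}
Suppose that $L<D<C$, $D\le T$, and the containers are allocated as above.
If they start empty and every piece meets its deadline, then every job
meets its deadline. A job with $N$ vertices has at most $2N$ split pieces,
and at most $N$ if $\delta''=0$.
\end{corollary}

\begin{proof}
We have $S_m=\gamma$. In Definition~\ref{d:lambda}, each unit container
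contributes at most $\gamma-1$. The fractional containers, when present,
contribute $\epsilon/\delta'-1\le\gamma-1$ and $0$. So
$\lambda\le\gamma-1$, and the bound of Theorem~\ref{t:container} is at most
$L+(C-L)/\gamma=D$. Since $D\le T$, the containers are empty at the next
release and the argument repeats. Lemma~\ref{l:split} bounds the number of
split pieces.
\end{proof}

We do not revisit how \cite{jiang} packs the containers onto shared
processors so that the pieces meet their deadlines.

\section{Related Work}\label{s:related}

Earlier proofs of bounds of this kind follow two main patterns: (i) they
extract a chain from the schedule, or (ii) they follow the longest path of
the unfinished part of the DAG.

The first pattern is due to Graham \cite{graham}. For identical
processors, he constructs a chain that is running whenever some processor
is idle, and charges the idle time to it. The pattern is still in use, for
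example for typed DAGs \cite{han} and CPU/GPU platforms \cite{chen}. For
reservation servers on identical processors, Ueter et al.\ \cite{ueter}
bound the service left unused during each vertex of such a chain by $m-1$
times its execution time. This is a close analogue of (\ref{e:rec}).

The proof in \cite{jiang} also follows the first pattern. It introduces
the busy time of each processor and takes differences to obtain $m$ time
classes. It then constructs the chain, argues that the chain runs whenever
a processor is idle, bounds its progress in each class, and sums the
bounds. Two changes remove these steps from our proof. We compare the idle
capacity with the speed of the vertex's \emph{own} processor, so the
slowest busy processor and the time classes never appear. The resulting
inequality holds for \emph{every} vertex, so no chain has to be selected
or shown to cover the schedule. The definition (\ref{e:ell}) of path
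length does the rest, by a standard induction.

The second pattern is familiar from the analysis of greedy schedules
\cite{blumofe,li}. It can be adapted to Theorem~\ref{t:main}, by showing
that the remaining workload plus $\lambda$ times the remaining longest
path decreases at rate at least $S_m$. This requires a graph that changes
with time, an argument about how all its longest paths shrink, and again
the slowest busy processor. Our proof uses only the fixed numbers
$\ell(v)$.

For uniform processors, the parameter $\lambda$ and the use of
$S_m-S_x\le\lambda\delta_x$ come from Funk, Goossens and Baruah
\cite{funk}. They compare the progress of one sequential job with the
total work done while it is pending, and our estimate for one vertex is a
form of that comparison. Bender and Rabin \cite{bender} charge the
capacity of idle processors to the critical path, one processor at a time.
They obtain a bound of the same shape with the coefficient
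$\sum_{x<m}\delta_{x+1}/\delta_x$, which is at least $\lambda$. Voudouris,
Stenstr\"om and Pathan \cite{voudouris} bound the response time on
unrelated multiprocessors, a more general model that we do not treat.

\section{Conclusions}

We have proved the response time bound of semi-federated scheduling by
showing that idle capacity obeys the longest-path recurrence, up to the
factor $\lambda$. The same induction handles work-conserving schedules on
uniform processors and container tasks that start empty and meet their
deadlines. A natural next step is to look for per-vertex inequalities like
(\ref{e:rec}) for dispatchers that split fewer vertices.

\section*{Appendix-A: Schedules That Obey Only (W1)}

Without migration, (W2) may fail. The bound for this case,
\cite[Theorem 5]{jiang}, has a separate proof there. Here it follows by
changing one constant.

\begin{theorem}
Every schedule of a DAG job running alone on the platform of
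Section~\ref{s:single} that obeys \emph{(W1)} satisfies
\[
R\le\frac{L}{\delta_m}+\frac{C-L}{S_m}.
\]
\end{theorem}

\begin{proof}
While $v$ runs at speed $\delta_x$, its own processor is busy, so $I$ grows
at rate at most $S_m-\delta_x\le(S_m/\delta_m-1)\delta_x$. The proof of
Theorem~\ref{t:main} therefore goes through with $S_m/\delta_m-1$ in place
of $\lambda$.
\end{proof}

\section*{Appendix-B: The Coefficient Cannot Be Lowered}

\begin{theorem}
On every uniform platform, $\lambda$ is the least constant $\kappa$ such
that $R\le(C+\kappa L)/S_m$ for all DAG jobs and all work-conserving
schedules.
\end{theorem}

\begin{proof}
Theorem~\ref{t:main} shows that $\lambda$ suffices. Conversely, let $x$
attain the maximum in Definition~\ref{d:lambda}. Take vertices $v_{j,y}$
with WCET $\delta_y$, for $1\le j\le n$ and $1\le y\le x$, and edges
$v_{j,x}\to v_{j+1,y}$ for all $j<n$ and all $y$. Running $v_{j,y}$ on
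processor $y$ during $[j-1,j)$ is work-conserving. We have $R=n$, $C=nS_x$
and $L=(n-1)\delta_x+\delta_1$, so
\[
\kappa\ge\frac{S_mR-C}{L}=\frac{n(S_m-S_x)}{(n-1)\delta_x+\delta_1}.
\]
The right-hand side tends to $\lambda$ as $n\to\infty$.
\end{proof}

\end{document}
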